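# When Does Uncertainty Sampling Converge to the Optimal Decision Boundary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penzel et al. proved that uncertainty sampling with a one-dimensional class-mean classifier converges, because the interval between the estimated means shrinks to a point. They asked whether, for overlapping classes, the probability that this interval contains the optimal boundary tends to zero. We sharpen their theorem to an exact formula for the interval length and answer their question. Suppose that the class posterior departs from 1/2 like the power $\alpha$ of the distance to the optimal boundary. We prove that the optimal classifier is the limit with positive probability if and only if $\alpha<(4-\sqrt{13})/3\approx0.1315$. For two Gaussian classes, the limiting boundary has a positive density, and the probability in question is asymptotic to $C_*/t$ with an explicit constant.

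**Keywords:** Uncertainty sampling · Consistency · Active learning · Phase transition

## 1 Introduction

Labels are costly, so active learning (AL) lets a classifier choose the examples to be annotated. Uncertainty sampling [7] chooses those on which the current classifier is least certain. The training set then depends on earlier estimates, and it is unclear whether early errors are ever corrected.

Penzel, Reimers, Brust and Denzler [11] study this problem for a classifier that thresholds at the midpoint of two estimated class means. Their main theorem states that the nested intervals between the means become arbitrarily small. For Gaussian classes, they also show that the limit can differ from the optimal boundary. Based on simulations, they conjecture that it does so almost surely when the classes overlap.

Our main contribution is a sharp criterion for when the limit can be optimal. The conjecture holds for all smooth posteriors. It fails for sufficiently steep continuous posteriors, however large the overlap. We determine the critical steepness and settle the critical case.

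Section 3 describes the system. In Sect. 4 we derive the exact rate at which the intervals shrink (Theorem 1) and prove the threshold (Theorem 2). In Sect. 5 we obtain exact asymptotics for the Gaussian mixtures simulated in [11] (Theorem 3).

## 2 Related Work

The closest work is [11], from which we take the model, the nesting argument and the one-step recursion for the interval length. The product bound in their proof implies a length of $O(t^{-1/2})$ after $t$ labels. We know of no later work that sharpens this bound or decides their conjecture.

Dasgupta and Hsu [4] give an example in which sampling bias makes uncertainty sampling fail. Mussmann and Liang [9] interpret uncertainty sampling as preconditioned stochastic gradient descent on the zero-one loss. Raj and Bach [13], Liu and Li [8], and Haimovich et al. [6] prove convergence guarantees for gradient methods with randomized queries. In contrast, our classifier refits class means. Its steps turn out to be summable, and those guarantees do not apply.

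Our steepness assumption is a version of the noise condition of Tsybakov [14], which Castro and Nowak [3] use to derive minimax rates for active threshold learning. Here the exponent decides whether the optimal limit is possible at all.

We borrow two techniques from stochastic approximation. The first is the removal of Markovian noise by a Poisson equation [1]. The second is non-convergence to unstable points, developed by Pemantle [10], Brandière and Duflo [2], and Raimond and Tarrès [12]. Our Lemma 3 adapts sign and localization arguments from this line of work to the iterated-logarithm scale.

## 3 Problem Setting

Two equally likely classes have densities $p_1,p_2$ on $\mathbb R$ and overlap $\xi=\int\min(p_1,p_2)$. We place the optimal boundary at $M=0$, with class 1 on its left. The seed consists of $m_0\ge1$ independent examples per class. Time counts all labeled examples, so $t\ge t_0=2m_0$.

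At time $t$, class $l$ has $n_{t,l}$ examples with mean $\hat\mu_{t,l}$. Put

$$\hat M_t=\frac{\hat\mu_{t,1}+\hat\mu_{t,2}}2,\qquad \epsilon_t=\hat\mu_{t,2}-\hat\mu_{t,1},\qquad S_t=n_{t,1}-n_{t,2}.$$

Least confidence, margin and entropy sampling all query the point $\hat M_t$ [11]. It receives the label $Y_{t+1}=1$ (class 1) or $Y_{t+1}=-1$ (class 2) and joins that class. With $\mathcal F_t$ denoting the history,

$$E[Y_{t+1}\mid\mathcal F_t]=h(\hat M_t),\qquad h=\frac{p_1-p_2}{p_1+p_2}.$$

Where both densities vanish, $h$ may take any measurable values in $[-1,1]$. We write $\eta_{t+1}=Y_{t+1}-h(\hat M_t)$.

The intervals $I_t=[\hat\mu_{t,1},\hat\mu_{t,2}]$ are nested, and $\epsilon_t$ never changes sign. If the seed means are in the wrong order, the classes stay swapped and $I_t$ is empty. Let

$$A=\{M\in I_t\text{ for all }t\}.$$

This is the event that the classifier converges to the optimal one. Since $P(M\in I_t)\downarrow P(A)$, the conjecture of [11] says that $\xi>0$ implies $P(A)=0$.

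To describe the dynamics, define

$$g(n)=\prod_{i=1}^n\Big(1-\frac1{2i}\Big)=\frac{1+O(1/n)}{\sqrt{\pi n}},\qquad K=\frac{\epsilon_{t_0}}{\pi g(m_0)^2}.\tag{1}$$

Almost surely $K\neq0$. Let $\Sigma_t$ be the sum of all labeled points, and set

$$u_t=\frac{t^2\hat M_t}K,\qquad\theta_t=\frac{t\Sigma_t}K,\qquad\kappa_t=\frac{t\epsilon_t}{2K}.$$

**Claim.** *For every label sequence,*

$$u_t=\theta_t+\kappa_tS_t,\qquad\frac{\theta_{t+1}}{t+1}-\frac{\theta_t}t=\frac{u_t}{t^2},\qquad\frac{\theta_{t+1}}{(t+1)^2}-\frac{\theta_t}{t^2}=\frac{\kappa_tS_t}{t^2(t+1)}.\tag{2}$$

*Proof.* The first identity is $\Sigma_t=t\hat M_t-S_t\epsilon_t/2$. The second is $\Sigma_{t+1}=\Sigma_t+\hat M_t$. The third follows from these two. □

We use Freedman's inequality [5]. If a martingale $U$ starts at zero, has increments bounded by $L$, and has total conditional variance at most $V$, then

$$P\big(\max_k|U_k|\ge x\big)\le2\exp\Big(-\frac{x^2}{2V+2Lx}\Big).\tag{3}$$

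Integration gives $EU_k^4\le C(V^2+L^4)$. Applying (3) at dyadic times gives, almost surely,

$$S_t=\sum_{i<t}h(\hat M_i)+O\big(\sqrt{t\log\log t}\big).\tag{4}$$

Throughout, $c$ and $C$ are positive constants that may change between occurrences, and $\tilde O$ hides powers of the logarithm of time.

## 4 Theoretical Investigation of the Limit

### 4.1 Rate of Convergence

The interval length depends on the labels only through the two class counts.

**Theorem 1.** *For every label sequence,*

$$\epsilon_t=\pi K\,g(n_{t,1})\,g(n_{t,2}).\tag{5}$$

*Hence $c/t\le\epsilon_t/K\le C/\sqrt t$, and $\hat M_t$ has a limit $\hat M_\infty$. Almost surely on the event that $h$ is continuous at $\hat M_\infty$ and $\bar h=h(\hat M_\infty)\in(-1,1)$,*

$$t\epsilon_t\to\frac{2K}{\sqrt{1-\bar h^2}}.$$

*If $h$ is also Lipschitz near $\hat M_\infty$, then $\hat M_t-\hat M_\infty=O(t^{-3/2}\log t)$.*

*Proof.* Adding the midpoint to class $l$ multiplies $\epsilon_t$ by $1-1/(2(n_{t,l}+1))$. Collecting the factors by class gives (5), and (1) gives the bounds. On the stated event, (4) yields $S_t/t\to\bar h$. The limit follows from $4n_{t,1}n_{t,2}=t^2-S_t^2$.

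For the last assertion, write

$$\hat M_{t+1}-\hat M_t=\frac{\epsilon_tY_{t+1}}{2(t+2+Y_{t+1}S_t)}=\gamma_t\Big(\eta_{t+1}+h(\hat M_t)-\frac{S_t}{t+2}\Big),$$

where $\gamma_t=\epsilon_t(t+2)/(2(t+2)^2-2S_t^2)=O(t^{-2})$. Since $h(\hat M_t)-\bar h=O(1/t)$, Eq. (4) gives

$$h(\hat M_t)-\frac{S_t}{t+2}=O\big(\sqrt{\log\log t/t}\big).$$

The martingale $\sum t^{3/2}(\log t)^{-1}\gamma_t\eta_{t+1}$ converges because its conditional variances are summable. By Abel summation, $\sum_{i\ge t}\gamma_i\eta_{i+1}=o(t^{-3/2}\log t)$. Summing the increments from $t$ onwards proves the assertion. □

### 4.2 The Threshold

We now ask whether the limit can be $M$. Assume that $p_1+p_2>0$ near $0$ and that, for some $\alpha,c_0>0$ and all $x$ near $0$,

$$h(x)=-c_0\operatorname{sgn}(x)|x|^\alpha+O(|x|^{1/3}).\tag{6}$$

For $\alpha\ge1/3$ this only says $h(x)=O(|x|^{1/3})$, which covers every posterior that is differentiable at the optimal boundary.

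**Theorem 2.** *Under (6), for every $m_0\ge1$,*

$$\lim_{t\to\infty}P(M\in I_t)>0\quad\Longleftrightarrow\quad\alpha<\alpha_*=\frac{4-\sqrt{13}}3.$$

For example, take $0<c_0<1$ and $p_{1,2}(x)=\frac12(1\mp c_0\operatorname{sgn}(x)|x|^\alpha)$ on $[-1,1]$. Then $\xi=1-c_0/(1+\alpha)$. Both behaviors therefore occur at the same overlap, and this overlap can be arbitrarily close to one.

In the proof we condition on a seed with $K>0$. For $\alpha<1/3$, define

$$\lambda_t=c_0(K/t^2)^\alpha,\qquad W_t=\lambda_t^{-1/(1+\alpha)}\asymp t^{2\alpha/(1+\alpha)},\qquad\sigma_t=W_t^2/\sqrt t.$$

The following heuristic explains these scales but is not used in the proof. The rescaled boundary $u_t$ behaves like a random walk of width $W_t$ on the slowly moving lattice $\theta_t+\mathbb Z$. While time doubles, noise moves $\theta_t$ by about $\sigma_t$. The lattice site nearest to the cusp of $h$ pulls a small $\theta_t$ back by about $W_t^{-\alpha}|\theta_t|^\alpha$. At $|\theta_t|=\sigma_t$, the ratio of pull to noise is

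$$W_t^{-\alpha}\sigma_t^{\alpha-1}\asymp t^{(3\alpha^2-8\alpha+1)/(2+2\alpha)},\tag{7}$$

and the exponent changes sign at $\alpha_*$.

### 4.3 Separating Drift and Noise

In this subsection $\alpha<1/3$ and all times are large. Constants depend only on $h$, $K$ and $m_0$. Fix $\delta>0$ such that eventually $W_t\le t^{1/2-6\delta}$. Define

$$h_t(u)=-\operatorname{sgn}(u)\min(\lambda_t|u|^\alpha,\tfrac12),\qquad\nabla G(u)=\frac{G(u+1)-G(u-1)}2,$$

$$\mathcal L_tG(u)=\frac{G(u+1)+G(u-1)}2-G(u)+h_t(u)\nabla G(u).$$

Let $\psi(u)=(1+|u|)^{\alpha-2}$, and let $\|u\|$ be the distance from $u$ to $\mathbb Z$.

Call a time $t$ *tame* if $|S_t|+|\theta_t|\le W_t\log^3t$. By (1) and (5), $\kappa_t=1+O(1/t+S_t^2/t^2)$ whenever $|S_t|\le t/2$. At tame times, (2) and (6) therefore give

$$\begin{aligned}u_t&=S_t+\theta_t+\tilde O(W_t/t),&\theta_{t+1}&=\theta_t+\tilde O(W_t/t),\\u_{t+1}&=u_t+Y_{t+1}+\tilde O(W_t/t),\quad&h(\hat M_t)&=h_t(u_t)+\tilde O(t^{-1/2-2\delta}).\end{aligned}\tag{8}$$

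The truncation in $h_t$ is inactive at these times. Note also that $\tilde O(W_t/t)=o(\sigma_t)$.

We solve a Poisson equation on the integers and interpolate. The interpolation error is the pull described above.

**Lemma 1.** *There are odd, continuous, piecewise linear functions $F_t$ with the following properties, uniformly for $|u|\le4W_t\log^3t$.*

*(a) The slopes of $F_t$ at $u$, and $\nabla F_t(u)$, lie between $cW_t^2$ and $CW_t(W_t+|u|)$. Moreover, $F_{t+1}(u)-F_t(u)=\tilde O(W_t^3/t)$.*

*(b) For some positive $\Gamma_t\asymp W_t^{1-\alpha}$, the function $e_t(u)=\mathcal L_tF_t(u)+u$ satisfies*

$$e_t(u)=-\Gamma_t\operatorname{sgn}(u)|u|^\alpha\mathbf 1_{|u|<1/2}+\|u\|\,\tilde O\big(W_t^{1-\alpha}\psi(u)+W_t^{-\alpha}\big).\tag{9}$$

*Proof.* We drop the index $t$ from $F$, $W$ and $\lambda$, and put $\chi_i=-h_t(i)$. Let $F$ be odd, with slope

$$D(s)=\sum_{j>s}\frac{2j}{1+\chi_j}\prod_{s<i<j}\frac{1-\chi_i}{1+\chi_i}$$

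on $[s,s+1]$ for each integer $s\ge0$. Then

$$(1+\chi_s)D(s-1)-(1-\chi_s)D(s)=2s\qquad(s\ge1).\tag{10}$$

Together with oddness, this says that $\mathcal L_tF(s)=-s$ on $\mathbb Z$.

(a) Put $V_j=\sum_{s<i<j}\chi_i$. The product in $D(s)$ lies between $e^{-3V_j}$ and $e^{-2V_j}$. Since $\chi_i\ge1/W$ for $i\ge W$, we have $V_j\ge(j-s)/W-2$. Each $\chi_i$ is Lipschitz in $\lambda$, with $0\le\lambda\partial_\lambda\chi_i\le\chi_i$ almost everywhere. Hence

$$D(s)+|\lambda\partial_\lambda D(s)|\le C\sum_{j>s}j(1+V_j)e^{-2V_j}\le CW(W+s).$$

This gives the upper bound. It also gives the bound on $F_{t+1}-F_t$, because $|\log(\lambda_{t+1}/\lambda_t)|\le1/t$.

For the lower bound, let $\ell=\lceil W^2/(W+s)\rceil$. For $s<i<s+\ell$ we have $\chi_i\le(W+s)/W^2$. Thus $V_j\le1$ for $j\le s+\ell$, and

$$D(s)\ge e^{-3}\ell(s+\ell/2)\ge e^{-3}W^2/8.$$

Finally, $\nabla F(u)$ is an average of neighboring slopes.

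(b) By oddness, assume $u=s+f$ with an integer $s\ge0$ and $0\le f<1$. Linear interpolation gives

$$\begin{aligned}e_t(u)&=(1-f)\big(h_t(u)-h_t(s)\big)\nabla F(s)+f\big(h_t(u)-h_t(s+1)\big)\nabla F(s+1)\\&=-\lambda\big[u^\alpha-(1-f)s^\alpha-f(s+1)^\alpha\big]\nabla F(s)\\&\qquad+\lambda f\big((s+1)^\alpha-u^\alpha\big)\big(\nabla F(s+1)-\nabla F(s)\big).\end{aligned}$$

By (10) and (a), consecutive slopes differ by $\tilde O(W)$. Also $f((s+1)^\alpha-u^\alpha)\le f(1-f)\le\|u\|$. The last term is therefore $\|u\|\tilde O(W^{-\alpha})$.

For $s\ge1$, the square bracket is $O(\|u\|\psi(u))$ by the bound on the second derivative of $u^\alpha$. For $s=0$ it equals $u^\alpha-u=u^\alpha\mathbf 1_{u<1/2}+O(\|u\|)$. This proves (9) with $\Gamma_t=\lambda D(0)$. □

Define the corrected process

$$Z_t=\frac{\theta_t}t+\frac{F_t(u_t)}{t^2}.$$

For any function $G$ and $Y=\pm1$,

$$G(u+Y)-G(u)=\mathcal L_tG(u)+\nabla G(u)\big(Y-h_t(u)\big).\tag{11}$$

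At a tame time, (8) and Lemma 1 give $F_{t+1}(u_{t+1})=F_t(u_t+Y_{t+1})+\tilde O(W_t^3/t)$. When we apply (11) to $F_t$, the term $-u_t$ cancels the increment of $\theta_t/t$ in (2). The errors $\tilde O(W_t^3/t)$ and $\tilde O(W_t^2t^{-1/2-2\delta})$ are both $o(\sigma_t)$. Hence, at tame times,

$$Z_{t+1}-Z_t=\frac{\nabla F_t(u_t)\eta_{t+1}+e_t(u_t)+o(\sigma_t)}{t^2},\qquad tZ_t=\theta_t+o(\sigma_t).\tag{12}$$

To sum (12), we need to know where the walk spends its time. We use four test functions:

- $G_1(u)=u^4$.
- $G_2$ is even with $G_2''=\psi$. Its derivative is bounded.
- $G_3(u)=u^2$.
- $G_4$ is 3-Lipschitz and equals $|s|$ within distance $1/3$ of each integer $s$.

Put $w_t=W_t\log^2t$. Choose $r>0$ such that $p_1+p_2>0$ and $\frac{c_0}2|x|^\alpha\le-\operatorname{sgn}(x)h(x)\le\frac12$ for $|x|\le r$. Let $\Omega_N$ be the event that neither of the following occurs for any $N\le j<k$.

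1. We have $|\hat M_i|\le r$ and $u_i\le-w_i$ for all $i\in[j,k)$, and $S_k\le S_j-w_k$; or the same holds with $u$ and $S$ negated.
2. We have $k\le2j$, all $i\in[j,k)$ are tame, and $|\sum_{j\le i<k}v_i\eta_{i+1}|>L\sqrt j\log j$. Here $v_i$ is one of the five sequences $\nabla G_l(u_i)$ and $i^{-2}\nabla F_i(u_i)$, and $L$ is the supremum of its absolute value over tame states at times in $[j,2j]$.

In the first event, $h(\hat M_i)\ge d:=\lambda_kw_k^\alpha/2$ throughout. Since $\cosh d-d\sinh d\le1$, the process $e^{-d(S_i-S_j)}$ is a supermartingale until the conditions on $\hat M_i$ and $u_i$ fail. Counting both signs, the conditional probability given $\mathcal F_j$ is at most $2e^{-dw_k}\le2e^{-(\log k)^2/2}$. The second event has conditional probability at most $10e^{-(\log j)^2/8}$, by (3) applied with $v_i\mathbf 1_{i\text{ tame}}$.

Both bounds are summable over the relevant pairs $(j,k)$. Thus $P(\Omega_N\mid\mathcal F_N)\to1$ uniformly, and almost surely $\Omega_N$ holds for all large $N$.

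**Lemma 2.** *The following hold on $\Omega_N$ for large $N$.*

*(a) If $|\hat M_i|\le r$ and $\kappa_i\ge1/2$ for $N\le i<k$, then*

$$|S_k|\le|S_N|+\max_{N\le i<k}|\theta_i|/\kappa_i+4w_k.$$

*(b) If $N\le j<k\le2j$ and all $i\in[j,k)$ are tame, then*

$$\sum_{j\le i<k}u_i^2\le CW_j^2(k-j+j^{1-\delta}),\qquad\sum_{j\le i<k}\psi(u_i)\le Cj/W_j.$$

*(c) If, in addition to the hypotheses of (b), $k-j\ge j/10$ and $|u_i-S_i|\le1/3$ on $[j,k)$, then $S_i=0$ for at least $j/(W_j\log^4j)$ of these times.*

*Proof.* (a) Let $i$ be the last time in $[N,k)$ with $u_i>-w_i$. By (2), $S_i\ge-|\theta_i|/\kappa_i-2w_k$. On $\Omega_N$ we have $S_k\ge S_{i+1}-w_k\ge S_i-2w_k$. If there is no such $i$, then $S_k\ge S_N-w_k$. The upper bound is symmetric.

(b) Let $G$ be a test function with Lipschitz constant $L$ on $|u|\le4W_j\log^3j$. We sum (11) using (8). The boundary terms contribute $\tilde O(LW_j)$ and the errors from (8) contribute $O(L\sqrt j)$. The martingale term is controlled on $\Omega_N$. Hence

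$$\Big|\sum_{j\le i<k}\mathcal L_iG(u_i)\Big|\le CL\sqrt j\log j.\tag{13}$$

For $G_1$ we have $L=\tilde O(W_j^3)$ and

$$\mathcal L_iG_1(u)\le6u^2+1-4\lambda_i|u|^{3+\alpha}\le CW_j^2-u^2.$$

This gives the first bound. For $G_2$ we have $L=O(1)$ and

$$\mathcal L_iG_2(u)\ge c\psi(u)-C\lambda_i|u|^\alpha\ge c\psi(u)-\frac C{W_j}\Big(1+\frac{u^2}{W_j^2}\Big).$$

The second bound now follows from (13) and the first.

(c) Since $\mathcal L_iG_3(u)=1-2\lambda_i|u|^{1+\alpha}$, Eq. (13) gives $\sum\lambda_i|u_i|^{1+\alpha}\ge j/30$. By tameness, $\sum\lambda_i|u_i|^\alpha\ge cj/(W_j\log^3j)$. Furthermore,

$$\mathcal L_iG_4(u_i)\le2\cdot\mathbf 1_{S_i=0}-\lambda_i|u_i|^\alpha.$$

Applying (13) to $G_4$ finishes the proof. □

### 4.4 Reaching the Optimal Boundary Below the Threshold

*Proof of Theorem 2 for $\alpha<\alpha_*$.* Since $3\alpha^2-8\alpha+1>0$, we can choose $b$ with

$$\frac{2\alpha^2}{1-\alpha^2}<b<\frac{1-7\alpha}{2(1+\alpha)}.$$

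Put $\rho_t=t^{-b}$. Then $0<b<1/2$, and both

$$\rho_t/\sigma_t\qquad\text{and}\qquad W_t^{-\alpha}\rho_t^{\alpha-1}\tag{14}$$

grow like positive powers of $t$. We show that, for large $N$, the conditions

$$S_N=0,\qquad|\theta_N|\le\rho_N/2\tag{15}$$

together with $\Omega_N$ imply $A$.

Let $\tau$ be the first $t\ge N$ with $|\theta_t|>\rho_t$. Every finite $k\in[N,\tau]$ is tame. Indeed, if all times in $[N,k)$ are tame, then (8) gives $|\theta_k|\le1$ and Lemma 2(a) gives $|S_k|\le2+4w_k$. If $\tau=\infty$, it follows that $\hat M_t=Ku_t/t^2\to0$, so $A$ holds.

Suppose that $\tau<\infty$. Our estimates are invariant under a change of sign, so assume $\theta_\tau>\rho_\tau$. Let $j$ be the smallest integer at least $\max(N,0.9\tau)$ such that $\theta_t>\rho_t/2$ on $[j,\tau]$. By (15), $j>N$.

For $j\le t<\tau$, Eq. (8) gives $\rho_t/3\le u_t-S_t\le2\rho_t$. Hence $|u_t|<1/2$ exactly when $S_t=0$, and in that case $u_t\ge\rho_t/3$. Let $\nu$ be the number of these times.

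We sum (12) over $[j,\tau)$ and multiply by $\tau$. On $\Omega_N$, the martingale contributes $\tilde O(\sigma_\tau)=o(\rho_\tau)$. By Lemma 2(b), the remainder in (9) contributes $\rho_\tau\tilde O(W_\tau^{-\alpha})=o(\rho_\tau)$. Therefore

$$\theta_\tau-\frac\tau j\theta_j\le-c\,W_\tau^{1-\alpha}\rho_\tau^\alpha\,\frac\nu\tau+o(\rho_\tau).\tag{16}$$

By the minimality of $j$, one of two cases applies.

**Case 1:** $j=\lceil0.9\tau\rceil$. Lemma 2(c) gives $\nu\ge c\tau/(W_\tau\log^4\tau)$. By (14), the right side of (16) is below $-3\rho_\tau$ for large $N$. The left side is at least $-2\rho_\tau$, a contradiction.

**Case 2:** $\theta_{j-1}\le\rho_{j-1}/2$. By (8),

$$\frac\tau j\theta_j\le\big(\tfrac12+o(1)\big)(10/9)^{3/2}\rho_\tau\le0.6\rho_\tau.$$

The left side of (16) is at least $0.4\rho_\tau$, again a contradiction.

It remains to show that (15) can be reached. Fix $\epsilon_{t_0}\in(0,r/2)$, which fixes $K$. Take an even $N$ large enough for the argument above and for $P(\Omega_N\mid\mathcal F_N)\ge1/2$. Under alternating labels, $S_N=0$, and $\hat M_N-\hat M_{t_0}$ does not depend on $\hat M_{t_0}$. Since $\theta_N=N^2\hat M_N/K$, condition (15) holds for a nondegenerate interval of values of $\hat M_{t_0}$.

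For these values, $I_{t_0}\subset(-r,r)$, so the alternating labels have probability at least $4^{-N}$. Both class densities are positive on $(-r,r)$. Hence the seed means have an almost everywhere positive joint density on $(-r,r)^2$. Integrating over $\hat M_{t_0}$ and then over $\epsilon_{t_0}$ gives $P(A)>0$. □

### 4.5 Inconsistency at and Above the Threshold

The next lemma says that a process cannot converge to zero if its drift is small compared with its largest fluctuations. Constants in pathwise bounds may now be random.

**Lemma 3.** *Let $a>1$, and let $Z_t,v_t$ be adapted sequences with*

$$Z_{t+1}-Z_t=t^{-a}v_t\eta_{t+1}+R_t.$$

*Put $\phi_N=N^{1/2-a}\sqrt{\log\log N}$ and $z_N=\max_{N\le t<2N}|Z_t|$. The probability that both of the following hold is zero.*

*(i) $h(\hat M_t)\to0$, $\liminf v_t>0$, $v_t=O(t^{1/8})$, and $\sum_{j\le t<k}v_t^2=O(k-j)$ uniformly for $j+j/\log j\le k\le2j$.*

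*(ii) $Z_t=O(t^{-1/2})$ and $\sum_{N\le t<2N}|R_t|=o(\phi_N+z_N)$.*

*Proof.* By taking a countable union, we may fix the constants in (i) and a starting time from which these bounds and $|h(\hat M_t)|\le1/2$ hold. Set $X_{t+1}=v_t\eta_{t+1}$ until the first $t$ at which a bound is violated, where partial block sums also count. From then on, use independent fair signs instead. This changes nothing on the event under consideration.

The $X_{t+1}$ are martingale differences bounded by $Ct^{1/8}$. Their conditional variances are at least $c$ and sum to at most $C(k-j)$ on each block in (i). Below, $N$ and $N'$ run through powers of two.

*Upper bound.* By (3) and the Borel–Cantelli lemma, the partial sums of $t^{-a}X_{t+1}$ over $[N,2N)$ are $O(\phi_N)$. Suppose that (i) and (ii) hold. Since $Z_t\to0$, for each $\varepsilon>0$ there is $N_0$ such that

$$z_N\le C\phi_N+\varepsilon\sum_{N'\ge N}z_{N'}\qquad(N\ge N_0).$$

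Fix $\varepsilon$ small. A bound $z_N\le BN^{-1/2}+B'\phi_N$ for all $N\ge N_0$ then implies the same bound with $(B/2,\,B'/2+C)$ in place of $(B,B')$. Starting from (ii) and iterating gives $z_N=O(\phi_N)$. Consequently $\sum_{t\ge N}|R_t|=o(\phi_N)$.

Let $s_t=1$ if $Z_t\ge0$ and $s_t=-1$ otherwise. Summing $|Z_{t+1}|-|Z_t|\ge s_t(Z_{t+1}-Z_t)$ yields

$$T_N:=\sum_{t\ge N}t^{-a}s_tX_{t+1}\le\sum_{t\ge N}|R_t|=o(\phi_N).\tag{17}$$

*Lower bound.* Let $U$ be the sum of $t^{-a}s_tX_{t+1}$ over a block $[j,k)\subset[N,2N)$ as in (i). Given $\mathcal F_j$, it is centered, its variance is of order $N^{-2a}(k-j)$, and its fourth moment is $O(N^{-4a}(k-j)^2)$. By Hölder's inequality,

$$E[U^+\mid\mathcal F_j]=\tfrac12E[|U|\mid\mathcal F_j]\ge cN^{-a}\sqrt{k-j}.$$

The Paley–Zygmund inequality then gives $U\ge cN^{-a}\sqrt{k-j}$ with conditional probability at least some fixed $p\in(0,1)$.

For $N=2^n$, split $[N,2N)$ into $\lfloor\log n/\log(1/p)\rfloor$ nearly equal blocks. Let $E_N$ be the event that this lower bound holds on all of them. Then $P(E_N\mid\mathcal F_N)\ge1/n$. By the conditional Borel–Cantelli lemma, $E_N$ occurs infinitely often.

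On $E_N$ we have $T_N-T_{2N}\ge2c_1\phi_N$ for a fixed $c_1>0$. Chebyshev's inequality gives $P(T_{2N}\ge-c_1\phi_N\mid\mathcal F_{2N})\ge1/2$ for large $N$. Thus, for each $m$, the event that $T_N\ge c_1\phi_N$ for some $N\ge m$ has conditional probability at least $1/2$ at infinitely many times. By Lévy's zero-one law it occurs almost surely. This contradicts (17). □

Since (6) is the same condition for all $\alpha\ge1/3$, we may assume $\alpha\le1/3$. For $\alpha=1/3$, put $w_t=\sqrt{t\log\log t}$.

**Lemma 4.** *Almost surely on $A$, $|S_t|+|\theta_t|=O(w_t)$.*

*Proof.* On $A$, Theorem 1 gives $\kappa_t\to1$ and $|\hat M_t|\le\epsilon_t/2=O(1/t)$. By (4) and (6), $S_t=O(t^{1-\alpha})$. The overall mean $\Sigma_t/t$ lies in $I_t$, so $\theta_t/t^2\to0$. Hence (2) gives

$$\theta_t=-t^2\sum_{i\ge t}\frac{\kappa_iS_i}{i^2(i+1)}.\tag{18}$$

Fix a small $\varepsilon>0$ and a large $N$. Suppose that $|S_t|\le f_t:=Bt^{1-\alpha}+B'w_t$ for all $t\ge N$, with $B,B'\ge0$. As $f_t/t^{1-\alpha}$ is nonincreasing, (18) gives $|\theta_t|\le(1+\varepsilon)f_t/(1+\alpha)$.

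**Case 1:** $\alpha<1/3$. Lemma 2(a) yields

$$|S_t|\le\frac{(1+\varepsilon)^2}{1+\alpha}f_t+Cw_t.$$

**Case 2:** $\alpha=1/3$. Here $|u_i|\le3f_i$, so Young's inequality gives

$$|h(\hat M_i)|\le C(f_i/i^2)^{1/3}\le\varepsilon f_i/i+C_\varepsilon i^{-1/2}.$$

As $f_i/\sqrt i$ is nondecreasing, (4) yields $|S_t|\le2\varepsilon f_t+Cw_t$.

In both cases $|S_t|\le qf_t+Cw_t$ for all $t\ge N$, where $q<1$ and none of $q,C,N$ depends on $B$ or $B'$. Iterating gives $S_t=O(w_t)$. The bound on $\theta_t$ follows from (18). □

*Proof of Theorem 2 for $\alpha\ge\alpha_*$.* We show that $A$ almost surely implies the conditions of Lemma 3.

**Case 1:** $\alpha=1/3$. Take $Z_t=(2\theta_t+S_t)/t^2$. By (2),

$$Z_{t+1}-Z_t=\frac1{(t+1)^2}\Big[\eta_{t+1}+h(\hat M_t)+\frac{2\kappa_t(t+1)-2t-1}{t^2}S_t\Big].$$

On $A$, Lemma 4 gives $Z_t=\tilde O(t^{-3/2})$ and $h(\hat M_t)=O(t^{-1/2}(\log\log t)^{1/6})$. Since $\kappa_t\to1$, the last term in the bracket is $o(\sqrt{\log\log t/t})$. Lemma 3 applies with $a=2$ and $v_t=t^2/(t+1)^2$.

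**Case 2:** $\alpha_*\le\alpha<1/3$. On $A$, all large times are tame by Lemma 4. Take $Z_t$ from (12), and set

$$a=2-\frac{4\alpha}{1+\alpha}>1,\qquad v_t=t^{a-2}\nabla F_t(u_t).$$

By Lemma 1, $c\le v_t\le C(1+|u_t|/W_t)$. Tameness and Lemma 2(b) then give condition (i). Also $Z_t=\tilde O(W_t/t)=O(t^{-1/2})$ and $\phi_N\asymp\sigma_N\sqrt{\log\log N}/N$.

Put $y=2Nz_N+\sigma_N$. By (8) and (12), $\|u_t\|\le y$ on $[N,2N)$ for large $N$. Equation (9) and Lemma 2(b) give

$$\frac1N\sum_{N\le t<2N}|e_t(u_t)|\le CW_N^{-\alpha}y^\alpha+o(y).$$

Because $\alpha\ge\alpha_*$, Eq. (7) gives $W_N^{-\alpha}\le C\sigma_N^{1-\alpha}$. For every $\varepsilon>0$ we have $\sigma_N^{1-\alpha}y^\alpha\le\varepsilon y+C_\varepsilon\sigma_N$. The displayed average is therefore $o(y+\sigma_N\sqrt{\log\log N})$. By (12),

$$\sum_{N\le t<2N}|R_t|=o(z_N+\phi_N),$$

which completes condition (ii). Hence $P(A)=0$. □

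## 5 Investigation of Gaussian Classes

We return to the mixtures simulated in [11], two Gaussians with distinct means and a common variance. Here $h(x)=-\tanh(\beta x)$, where $\beta>0$ is half the distance between the means divided by the variance. Theorem 2 already gives $P(M\in I_t)\to0$. We now determine the rate.

The initial boundary $\hat M_{t_0}$ has a centered Gaussian density $f_0$ and is independent of the Gaussian variable $K$. The updates are affine, so

$$\hat M_t=\hat M_{t_0}+K\varphi_t,$$

where $\varphi_t$ depends only on the labels and converges to some $\varphi_\infty$. Under the measure $Q_x$, let $K$ keep its law, and let the labels be independent of $K$ and i.i.d. with mean $h(x)$.

**Theorem 3.** *For these Gaussian classes, $\hat M_\infty$ has a locally bounded, everywhere positive density. Moreover, $t\,P(M\in I_t)\to C_*\in(0,\infty)$, where*

$$C_*=E_{Q_0}\Big[2K^+f_0(K\varphi_\infty)\,e^{\beta(K-m_0\epsilon_{t_0})}\prod_{i\ge t_0}\operatorname{sech}\big(\beta K(\varphi_\infty-\varphi_i)\big)\Big].$$

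*Proof.* Fix $x$. Given $K$ and the labels, the path that ends at $\hat M_t=z$ is $x_i=z-K(\varphi_t-\varphi_i)$. We substitute $z$ for $\hat M_{t_0}$. The joint law of $K$, the labels up to time $t$, and $\hat M_t$ then has density $f_0(x_{t_0})\Lambda_t$ with respect to $Q_x\otimes dz$, where

$$\Lambda_t=\prod_{t_0\le i<t}\frac{P(Y_{i+1}\mid x_i)}{P(Y_{i+1}\mid x)},\qquad P(y\mid x)=\frac{e^{-\beta yx}}{2\cosh\beta x}.$$

Taylor's formula gives

$$\log\Lambda_t=-\beta\sum_{i<t}(Y_{i+1}-h(x))(x_i-x)-\sum_{i<t}r_x(x_i),\tag{19}$$

where $r_x$ is continuous and $0\le r_x(y)\le\beta^2(y-x)^2/2$.

The queries added to class $l$ sum to $n_{t,l}\hat\mu_{t,l}-m_0\hat\mu_{t_0,l}$. Hence the first sum in (19) equals

$$(z-x)\big(S_t-th(x)\big)-\frac{\epsilon_t}2\big(t-h(x)S_t\big)+t_0h(x)(x_{t_0}-x)+m_0\epsilon_{t_0}.\tag{20}$$

Take $z=x+s\epsilon_t$ with $|s|\le1/2$. By nesting, $|x_i-x|\le|\epsilon_i|/2$. Almost surely under $Q_x$, we have $S_t/t\to h(x)$, so $t\epsilon_t$ converges and $\sum\epsilon_i^2<\infty$. By (19) and (20), $f_0(x_{t_0})\Lambda_t$ converges to a limit $\Psi_x\in(0,\infty)$ that does not depend on $s$. The same equations and Theorem 1 give

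$$f_0(x_{t_0})\Lambda_t\le C\exp(Ct|\epsilon_t|).$$

To take expectations, restrict to $|K|\le t^{1/4}$. This discards probability $o(1/t)$.

**Case 1:** $|S_t/t-h(x)|\le(1-|h(x)|)/2$. Then $t|\epsilon_t|\le C|K|$ by (5). Since $K$ is Gaussian, dominated convergence applies, also with an additional factor $t|\epsilon_t|$.

**Case 2:** The complementary event has $Q_x$-probability at most $2e^{-ct}$. On it, $t|\epsilon_t|\le Ct^{3/4}$ by Theorem 1. Its contribution tends to zero, again also with the additional factor.

All constants are locally uniform in $x$. Taking $s=0$, the densities of $\hat M_t$ restricted to $\{|K|\le t^{1/4}\}$ are locally uniformly bounded and converge pointwise to $E_{Q_x}\Psi_x>0$. Since $\hat M_t\to\hat M_\infty$, this function is the density of $\hat M_\infty$.

Taking $x=0$ instead, we obtain

$$t\,P(M\in I_t)=E_{Q_0}\Big[\mathbf 1_{0<K\le t^{1/4}}\;t\epsilon_t\int_{-1/2}^{1/2}f_0(x_{t_0})\Lambda_t\,ds\Big]+o(1)\to E_{Q_0}[2K^+\Psi_0].$$

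For $x=0$, expression (20) tends to $m_0\epsilon_{t_0}-K$, and $r_0(y)=\log\cosh\beta y$. This gives the stated constant. □

## 6 Conclusions

We strengthened the convergence theorem of Penzel et al. by determining how fast the intervals shrink and when their limit can be optimal. For Gaussian classes, both the interval length and the probability of still containing the optimal boundary have order $1/t$. This proves their conjecture in the setting of their experiments. Overlap alone does not decide the question: under (6), the optimal limit has positive probability exactly when $\alpha<(4-\sqrt{13})/3$.

Like the theorem they extend, our results concern one dimension and freely generated queries. Finite pools, higher dimensions and learned features are not covered.

## References

1. Benveniste, A., Métivier, M., Priouret, P.: Adaptive Algorithms and Stochastic Approximations. Springer (1990)
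2. Brandière, O., Duflo, M.: Les algorithmes stochastiques contournent-ils les pièges? Ann. Inst. H. Poincaré Probab. Statist. **32**, 395–427 (1996)
3. Castro, R.M., Nowak, R.D.: Minimax bounds for active learning. IEEE Trans. Inf. Theory **54**, 2339–2353 (2008)
4. Dasgupta, S., Hsu, D.: Hierarchical sampling for active learning. In: ICML (2008)
5. Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. **3**, 100–118 (1975)
6. Haimovich, D., Karamshuk, D., Linder, F., Tax, N., Vojnović, M.: On the convergence of loss and uncertainty-based active learning algorithms. In: NeurIPS (2024). arXiv:2312.13927
7. Lewis, D.D., Gale, W.A.: A sequential algorithm for training text classifiers. In: SIGIR, pp. 3–12 (1994)
8. Liu, S., Li, X.: Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719 (2023)
9. Mussmann, S., Liang, P.: Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In: NeurIPS (2018). arXiv:1812.01815
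10. Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. **18**, 698–712 (1990)
11. Penzel, N., Reimers, C., Brust, C.-A., Denzler, J.: Investigating the consistency of uncertainty sampling in deep active learning. In: DAGM GCPR 2021. LNCS, vol. 13024, pp. 159–173. Springer (2021)
12. Raimond, O., Tarrès, P.: Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978 (2023)
13. Raj, A., Bach, F.: Convergence of uncertainty sampling for active learning. In: ICML (2022). arXiv:2110.15784
14. Tsybakov, A.B.: Optimal aggregation of classifiers in statistical learning. Ann. Statist. **32**, 135–166 (2004)
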